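# The Price of Forgetting: A Tight Memory–Query Trade-off for Deterministic Coordinate Sweeps on Smooth PŁ Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Coherent Coordinate Descent (CoCD) refreshes partial derivatives cyclically and descends along a buffer of the latest $m$ of them. Its convergence theorem assumes that $m$ equals the dimension $n$. We determine the cost of a smaller buffer, and how much of that cost adaptivity can recover. We consider all deterministic methods that query one partial derivative at the current iterate and descend along an $m$-entry buffer with arbitrary nonnegative, history-dependent weights. Objectives are smooth and satisfy the Polyak–Łojasiewicz (PŁ) inequality, and the finite difference interval tends to zero. Suppose that $m\le n/2$ and that $n$ and the condition number $\kappa$ exceed absolute constants. Among methods that proceed in sweeps, even adaptively ordered ones, relative accuracy $\delta\le 1/4$ takes $\Theta(n\kappa\log(n/m)\log(1/\delta))$ queries, and CoCD with a constant learning rate attains this. For unrestricted deterministic orders we prove the same lower bound with $\sqrt{\log(n/m)}$ in place of $\log(n/m)$. Random coordinate descent needs $O(n\kappa\log(1/\delta))$ queries with $m=1$, so a deterministic buffer method can match it only if $m=\Omega(n)$.

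## 1 Introduction

Zeroth-order optimizers are often chosen because memory is scarce. Liang et al. (2026) designed Coherent Coordinate Descent (CoCD) for this setting. Each step refreshes $B$ finite differences in cyclic order, stores them in a buffer of size $m$, and moves along the whole buffer, with old entries faded by a factor $\gamma$. The authors argue that such deterministic updates are preferable to randomized ones. As next steps they propose adaptive budgets, adaptive fading and structured coordinate selection.

Their convergence theorem concerns smooth PŁ functions, a vanishing finite difference interval, and full memory $m=n$. For $B\le n/2$ and the best learning rate, it states a bound of order $n^2\kappa\log(1/\delta)$ queries. This leaves two questions. What is the right bound when $m<n$? How much could the proposed adaptive schemes improve it?

We give a tight answer for methods that sweep the coordinates. The answer rests on an adversary that makes partial derivatives vanish at the moments when they are queried, while the full gradient stays large. Smoothness lets the gradient change only when the iterate moves. With a small buffer, however, successive moves are nearly orthogonal. The adversary can then use the same movement at about $\log(n/m)$ time scales at once.

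We prove the following, for $m\le n/2$ and with $n$ and $\kappa$ above absolute constants.

- **A lower bound for adaptive sweeps:** Every deterministic buffer method (Definition 3.1) that queries each coordinate once per sweep needs $\Omega(n\kappa\log(n/m)\log(1/\delta))$ queries. Its nonnegative step sizes, fading factors, evictions and order within each sweep may depend on the entire history.
- **Optimality of CoCD:** With $\gamma=1$ and a constant learning rate, CoCD matches this bound.
- **A lower bound for all orders:** Every deterministic buffer method needs $\Omega(n\kappa\sqrt{\log(n/m)}\log(1/\delta))$ queries. For $m=o(n)$, this separates the whole class from random coordinate descent. We do not know whether the square root is tight.

## 2 Related Works

We compare our results with earlier work on coordinate descent, on oracle lower bounds, and on stale gradients.

### 2.1 Worst Cases of Coordinate Descent

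The closest antecedent is Oswald (1994). He showed that successive over-relaxation with a tuned constant parameter needs order $\kappa\log n$ sweeps on the worst quadratic; see also Oswald and Zhou (2017). The logarithm comes from triangular truncation, which Sun and Hong (2015) also use for block methods on quadratics. For general smooth convex functions, the bound of Beck and Tetruashvili (2013) is polynomial in the number of blocks.

Measured against coordinate-wise smoothness constants, specific deterministic orders can be polynomially slower than random sampling (Sun and Ye, 2021; Xiao et al., 2019), while random permutations are not (Li and Sun, 2026). Kamri et al. (2025) give further bounds for fixed steps.

These lower bounds concern prescribed iterations. Ours cover adaptive rules and quantify the effect of memory. They also hold under global smoothness, where a deterministic method with a full buffer matches the guarantee of random sampling.

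### 2.2 Oracle Lower Bounds and Memory

Yue et al. (2023) proved that smooth PŁ minimization needs $\Omega(\kappa\log(1/\delta))$ gradients in high dimension. Memory–query trade-offs are known for nonsmooth convex problems, between linear and quadratic memory (Marsden et al., 2022; Menart et al., 2026). Peng et al. (2026) separate deterministic from randomized zeroth-order methods under a bound on the curvature trace. Our regime is smooth and has a sublinear buffer, and the separation disappears at $m=n$.

Our model is related to the zero-respecting algorithms of Carmon et al. (2020). We use a resisting oracle in the sense of Nemirovski and Yudin (1983). Fixing a trajectory first and fitting a smooth function to it afterwards is a known device (Drori and Shamir, 2020; Chewi et al., 2023). For the fitting we use the extension theorem of Azagra et al. (2018).

### 2.3 Reusing Stale Gradients

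Buffers of old partial derivatives appear in SEGA (Hanzely et al., 2018), with random refreshes, and in CoCD, with cyclic ones. Our upper bound combines two standard tools: a Lyapunov function for delays, as in Sun et al. (2017), and the dyadic decomposition behind the Rademacher–Menshov inequality. It does not use the convergence proof of Liang et al. (2026).

## 3 Preliminaries

This section fixes the function class, the oracle and the class of methods.

### 3.1 Problem Formulation and Notation

Let $\mathcal F(L,\mu)$ consist of the functions $f:\mathbb R^n\to\mathbb R$ that are $L$-smooth (have an $L$-Lipschitz gradient), attain a minimum $f^*$, and satisfy
$$\|\nabla f(\mathbf x)\|^2\ge 2\mu\,(f(\mathbf x)-f^*)\quad\text{for all }\mathbf x .$$
Put $\kappa=L/\mu$. Unmarked norms are Euclidean, $\mathbf 1$ is the all-ones vector, and $\odot$ is the entrywise product.

A *query* at $(\mathbf x,i)$ returns $f(\mathbf x)$ and $\nabla_i f(\mathbf x)$. This is what the evaluations $f(\mathbf x\pm\epsilon\mathbf e_i)$ provide as $\epsilon\to0$, the regime of the convergence theorem of Liang et al. (2026). A method *reaches accuracy* $\delta$ when one of its iterates satisfies $f(\mathbf x_t)-f^*\le\delta(f(\mathbf x_0)-f^*)$.

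### 3.2 Buffer Methods

**Definition 3.1 (Buffer Method).** An *$m$-buffer method* starts from $\mathbf x_0=\mathbf 0$ and $\hat{\mathbf g}_{-1}=\mathbf 0$. At time $t$ it queries $(\mathbf x_t,i_t)$ and sets
$$\hat{\mathbf g}_t=\Gamma_t\hat{\mathbf g}_{t-1}+\beta_t\nabla_{i_t}f(\mathbf x_t)\,\mathbf e_{i_t},\qquad \mathbf x_{t+1}=\mathbf x_t-D_t\hat{\mathbf g}_t .$$
Here $\Gamma_t$ and $D_t$ are nonnegative diagonal matrices, $\beta_t\ge0$, and $\hat{\mathbf g}_t$ must have at most $m$ nonzero entries. The method is *deterministic* if each of $i_t,\Gamma_t,\beta_t,D_t$ is a function of the answers received before it is chosen.

**Definition 3.2 (Rounds and Sweeps).** A method has *rounds of length* $N\le n$ if $i_{kN},\dots,i_{kN+N-1}$ are distinct for every $k$, whatever the answers. It is *sweeping* if this holds with $N=n$. Every method has rounds of length $1$.

CoCD is a sweeping buffer method for every learning rate $\alpha$ and all $\gamma$, $B$ and $m$: take $D_t=0$ except after every $B$-th query. The class also contains versions with learning-rate schedules, Polyak steps, coordinate-wise normalization, momentum accumulated in the buffer, and any eviction policy. The rule that makes these choices is not charged for its own memory.

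## 4 Methodology: Hiding the Gradient at Many Scales

This section describes the adversary and states the lemma on which the lower bounds rest.

**Monotone Trajectories.** The adversary reports only nonpositive derivatives, and always reports zero for coordinate $n$. The iterates are therefore coordinate-wise nondecreasing, and we regard them as points of $\mathbb R^d$ with $d=n-1$. In particular,
$$\|\mathbf x_t-\mathbf x_s\|^2\ge\|\mathbf x_t-\mathbf x_u\|^2+\|\mathbf x_u-\mathbf x_s\|^2\qquad(s\le u\le t).\tag{1}$$
Let $S_t$ be the support of $\hat{\mathbf g}_t$. Only coordinates in $S_t$ move at step $t$, and a coordinate can enter the buffer only through a nonzero answer.

**The Idea.** Informally, switching one unit derivative off and on again costs the adversary one unit of the method's squared movement. Suppose instead that the switch is split into $J$ layers of height $1/J$, with durations $1,2,4,\dots$ on a clock that measures squared movement. Between any two iterates, the layers contribute a geometric series to the change in the gradient. The cost thus falls to about $1/J^2$. A method that moves by $v$ after each nonzero answer then receives about $J^2v^2$ zeros. Its progress per query is $v/(1+J^2v^2)\le 1/(2J)$, whatever $v$ is.

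To make this precise, define
$$\lambda=\max\Big\{\log_2(N/m),\ \sqrt{\log_2(n/m)}\Big\}.\tag{2}$$
An *episode* with amplitude $a>0$ may start at any time, which we relabel as $0$. During it we write $\mathbf y_t=(\mathbf x_t-\mathbf x_0)/a$ and $\bar{\mathbf y}_t=\min(\mathbf y_t,\mathbf 1)$. A query to $j\le d$ is either *open*, with derivative $-a(1-\bar y_{t,j})$, or *hidden*, with derivative $0$.

**Lemma 4.1 (Hiding).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge8$ and $1\le m\le n/2$, and fix a deterministic $m$-buffer method with rounds of length $N$. There is an integer $Q\ge c_0n\lambda$, depending only on $n,m,N$, and an online rule for declaring the $Q$ queries of an episode open or hidden. Whatever function values are reported, at the end of the episode there are masks $\mathbf c_0,\dots,\mathbf c_Q\in[0,1]^d$ such that:*

- **(H1)** *$\mathbf c_0=\mathbf 0$. Also $c_{t,i_t}=0$ at open queries and $c_{t,i_t}=1$ at hidden ones.*
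- **(H2)** *For $s<t$, $\ \|\mathbf c_t-\mathbf c_s\|\le C_0\|\mathbf y_t-\mathbf y_s\|$ and $\langle\mathbf c_s,\mathbf y_t-\mathbf y_s\rangle\le C_0\|\mathbf y_t-\mathbf y_s\|^2$.*
- **(H3)** *At each time $t$, at least $n/4$ coordinates have $c_{t,j}=0$ and $y_{t,j}\le1/2$.*

*Proof.* See Appendix A. ∎

The gradient at $\mathbf x_t$ will be $-a(\mathbf 1-\mathbf c_t)\odot(\mathbf 1-\bar{\mathbf y}_t)$. By (H1) it agrees with the answers, by (H2) it is consistent with a smooth function, and by (H3) it stays large.

## 5 Theoretical Analysis

We state the lower bound in §5.1 and the matching guarantee for CoCD in §5.2.

### 5.1 A Lower Bound for All Deterministic Buffer Methods

**Theorem 5.1 (Lower Bound).** *There are absolute constants $C,\kappa_0$ such that the following holds. Let $n\ge8$, $1\le m\le n/2$ and $\kappa\ge\kappa_0$. For every deterministic $m$-buffer method with rounds of length $N$ and every horizon $T$, there is an $f\in\mathcal F(L,\mu)$ on $\mathbb R^n$ with $f^*=0$ such that*
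$$f(\mathbf x_t)\ge\frac12\exp\!\Big(-\frac{Ct}{n\kappa\lambda}\Big)f(\mathbf x_0)>0\qquad\text{for all }t\le T,$$
*where $\lambda$ is given by (2).*

*Proof.* See Appendix B. ∎

**Interpretation.** Reaching accuracy $\delta\le1/4$ takes $\Omega(n\kappa\lambda\log(1/\delta))$ queries. The dimension does not have to grow with $\kappa$ or $1/\delta$. Full sweeps are also not needed for the full logarithm. Rounds of length $N\ge\sqrt{nm}$ already give $\lambda\ge\frac12\log_2(n/m)$, even if each round selects the coordinates that look most informative.

### 5.2 A Matching Guarantee for CoCD

**Theorem 5.2 (CoCD with Limited Memory).** *Let $f\in\mathcal F(L,\mu)$ and $m\le n$, and let $B$ divide both $m$ and $n$. Put $\Lambda=1+\lceil\log_2(n/m)\rceil$. Run CoCD with exact partial derivatives, memory budget $m$, $\gamma=1$ and $\alpha=B/(2Lm\Lambda)$. After $3kn$ queries, its iterate $\mathbf x$ satisfies*
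$$f(\mathbf x)-f^*\le\Big(1+\frac1{6\kappa\Lambda}\Big)^{-k}\big(f(\mathbf x_0)-f^*\big).$$

*Proof.* See Appendix C. ∎

The following corollaries assume $n\ge8$, $m\le n/2$, $\kappa\ge\kappa_0$ and $\delta\le1/4$.

**Corollary 5.3 (Tight Trade-off for Sweeps, $N=n$).** *The least worst-case number of queries with which a deterministic sweeping $m$-buffer method reaches accuracy $\delta$ on $\mathcal F(L,\mu)$ is*
$$\Theta\big(n\kappa\log(n/m)\log(1/\delta)\big).$$
*CoCD with $B=1$ attains it.*

Within this class, adaptive learning rates, fading, budgets and sweep orders improve the worst case by at most a constant factor. A buffer of size $n^{0.99}$ has the same order of complexity as a buffer of size one.

**Corollary 5.4 (No Stale Entries, $B=m$).** *If $m$ divides $n$, block cyclic coordinate descent with blocks of size $m$ also attains the bound of Corollary 5.3.*

This is Theorem 5.2 with $B=m$. The optimal order therefore depends on how many derivatives are held, and not on whether they are stale when used.

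**Corollary 5.5 (Determinism versus Randomness, $N=1$).** *Every deterministic $m$-buffer method needs $\Omega(n\kappa\sqrt{\log(n/m)}\log(1/\delta))$ queries in the worst case over $\mathcal F(L,\mu)$. A randomized $1$-buffer method reaches accuracy $\delta$ in expectation within $\lceil n\kappa\ln(1/\delta)\rceil$ queries.*

The second statement is the known bound $\mathbb E f(\mathbf x_t)-f^*\le(1-\frac1{n\kappa})^t(f(\mathbf x_0)-f^*)$ for uniformly sampled coordinates and step $1/L$ (Karimi et al., 2016).

## 6 Conclusion and Future Work

**Theoretical Contributions.** On smooth PŁ functions, deterministic sweeps with a buffer of size $m\le n/2$ pay a factor $\Theta(\log(n/m))$ over the guarantee of random sampling, and a tuned CoCD pays no more. No deterministic order reduces the factor below order $\sqrt{\log(n/m)}$.

**Limitations and Future Directions.** The lower bounds concern Definition 3.1 and are not bounds on bits of storage. They exclude negative weights, backtracking, probes away from the iterate, and large finite difference intervals. The hard function depends on the method and the horizon, and it need not be convex. Our constants are far from optimized, so the results describe asymptotic growth and do not predict performance at practical sizes. The main open question is the exact factor for unrestricted orders, which lies between $\sqrt{\log(n/m)}$ and $\log(n/m)$.

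## Appendix A: Proof of the Hiding Lemma

We give three rules and use the applicable one with the largest $Q$.

| Rule | Applies when | Length $Q$ |
|---|---|---|
| No hiding | always | $\lfloor n/8\rfloor$ |
| §A.2 | $J=\lfloor\frac14\log_2(N/m)\rfloor\ge72$ | $\lfloor nJ/72\rfloor$ |
| §A.3 | $J=\lfloor\frac14\log_2(n/m)\rfloor\ge120^2$ | $\lfloor n\sqrt J/120\rfloor$ |

This gives $Q\ge c_0n\lambda$. Note that $Q\ge n$ in the last two cases.

The first rule opens every query and takes $\mathbf c_t=\mathbf 0$. At most $m+Q\le5n/8$ coordinates move, so (H3) holds.

### A.1 The Clock and the Layers

Set $t_0=0$, and let $t_{k+1}$ be the first time $t>t_k$ with $\|\bar{\mathbf y}_t-\bar{\mathbf y}_{t_k}\|\ge2\sqrt m$, or $\infty$ if the episode has no such time. *Stretch* $k$ is the time interval $[t_k,t_{k+1})$. Let $q_k$ be its number of queries, and let $\bar k$ be the number of stretches containing a query.

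One step changes $\bar{\mathbf y}$ by at most $\sqrt m$ in norm. The steps of stretch $k$ therefore change it by at most $3\sqrt m$, on at most $q_k+m$ coordinates. Applying Cauchy–Schwarz twice, the steps in a set $\mathcal K$ of stretches increase $\|\bar{\mathbf y}\|_1$ by at most
$$3\sqrt{m|\mathcal K|\,(Q+m|\mathcal K|)}.\tag{3}$$

On stretch $k$ define the *clock*
$$\tau(t)=k+\frac{\|\bar{\mathbf y}_t-\bar{\mathbf y}_{t_k}\|}{2\sqrt m}.$$
It is nondecreasing, has integer part $k$, and is known before query $t$ is answered.

For $s<t$ write $\Delta=\tau(t)-\tau(s)$. The times $t_k$ cut $[s,t]$ into at most $\Delta+2$ pieces. On each piece, $\mathbf y$ moves by at least $2\sqrt m$ times the clock increment. By (1) and Cauchy–Schwarz,
$$\|\mathbf y_t-\mathbf y_s\|^2\ge\frac{4m\Delta^2}{\Delta+2}\ge m\min(\Delta,\Delta^2).\tag{4}$$

**Lemma A.1 (Layers).** *Suppose that vectors $\mathbf c^l_t\in[0,1]^d$, for $0\le l<J$, satisfy:*

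1. *$\mathbf c_t^l$ has at most $M2^lm$ nonzero entries;*
2. *$|c^l_{t,j}-c^l_{s,j}|\le2^{-l}|\tau(t)-\tau(s)|$;*
3. *$c^l_{t,j}=0$ whenever $t<Q$ and $j\in S_t$.*

*Then for $s<t$,*
$$\sum_l\|\mathbf c^l_t-\mathbf c^l_s\|\le10\sqrt M\,\|\mathbf y_t-\mathbf y_s\|,\qquad\sum_l\langle\mathbf c^l_s,\mathbf y_t-\mathbf y_s\rangle\le7\sqrt M\,\|\mathbf y_t-\mathbf y_s\|^2 .$$

*Proof.* Put $b_l=\sqrt{M2^lm}\,\min(1,2^{-l}\Delta)$. Summing the geometric series on each side of $2^l=\Delta$ and using (4),
$$\sum_lb_l\le7\sqrt{Mm}\,\min(\sqrt\Delta,\Delta)\le7\sqrt M\,\|\mathbf y_t-\mathbf y_s\|.$$
Conditions 1 and 2 give $\|\mathbf c^l_t-\mathbf c^l_s\|\le\sqrt2\,b_l$, which proves the first claim.

If $y_{t,j}\ne y_{s,j}$, then $j\in S_u$ for some $u\in[s,t)$. Conditions 2 and 3 then give $c^l_{s,j}\le\min(1,2^{-l}\Delta)$. Hence $\langle\mathbf c^l_s,\mathbf y_t-\mathbf y_s\rangle\le b_l\|\mathbf y_t-\mathbf y_s\|$, which proves the second. ∎

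### A.2 The Rule for Long Rounds

Put $Z=J^2m$, $R=2^J$ and $U=2J^2R$. Since $3J^42^J\le16^J\le N/m$,
$$(U+1)m\le N/J^2.\tag{5}$$
The rounds of the method cut the episode into at most $Q/N+2\le3Q/N$ intervals $[r,r')$, which we also call rounds.

**The Rule.** Some coordinates will be *retired* for the rest of the episode, and all later queries to them are hidden. Initially none is retired.

A stretch $k$ that begins in the round $[r,r')$ is *active* if $k\ge\tau(r)+U$. Among the first $Z$ queries of an active stretch, hide those that occur before $r'$ and whose index is at most $d$, outside $S_{r-1}$, and not retired. Their indices form a group $G_k$. All remaining queries to coordinates $j\le d$ are open.

At time $r'$, retire the groups of this round with $k+1+R>\tau(r')$. Call the other groups *transient*.

A coordinate of $G_k$ is outside $S_{r-1}$, and its only query in the round is hidden. It therefore stays outside the buffer throughout the round. If retired, it stays outside until the episode ends.

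**Masks for Transient Groups.** With an empty maximum equal to $0$, let
$$c^l_{t,j}=\max_{\text{transient }G_k\ni j}\Big(1-2^{-l}\operatorname{dist}\big(\tau(t),[k,k+1]\big)\Big)_+ .$$
If the term for $G_k$ is nonzero, then $\tau(r)<\tau(t)<\tau(r')$ for the round of $G_k$, so $r<t<r'$. This gives condition 3 of Lemma A.1. At most $3\cdot2^l$ groups contribute to $\mathbf c^l_t$, each of size at most $Z$. Thus the lemma applies with $M=3J^2$.

**Masks for Retired Groups.** If $j$ is retired at the end of $[r,r')$, let
$$c^\infty_{t,j}=\min\{1,(\tau(t)-\tau(r))_+/U\}.$$
For coordinates that are never retired, let $c^\infty_{t,j}=0$. A round that retires a group contains an active stretch, so these entries change only between times $r$ and $r'$.

A round retires at most $R+1$ groups, hence at most $Um$ coordinates. For $r\le s<t\le r'$, inequality (4) gives
$$\|\mathbf c^\infty_t-\mathbf c^\infty_s\|^2\le Um\min(1,\Delta^2/U^2)\le m\min(\Delta,\Delta^2)\le\|\mathbf y_t-\mathbf y_s\|^2 .$$
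Different rounds change disjoint sets of entries. By (1), $\|\mathbf c^\infty_t-\mathbf c^\infty_s\|\le\|\mathbf y_t-\mathbf y_s\|$ therefore holds for all $s<t$. Also $\langle\mathbf c^\infty_s,\mathbf y_t-\mathbf y_s\rangle=0$, because a coordinate with $c^\infty_{s,j}>0$ does not move again.

**Proof of (H1) and (H2).** Set
$$\mathbf c_t=\mathbf c^\infty_t+\frac1J\sum_{l<J}\mathbf c^l_t .$$
The two parts have disjoint supports at every time, so $\mathbf c_t\in[0,1]^d$. Both vanish at $t=0$. The factor $1/J$ cancels $\sqrt M=\sqrt3J$, which gives (H2).

At a query in a transient group, all $J$ layers of the queried coordinate equal $1$. At any other hidden query, its entry of $\mathbf c^\infty_t$ equals $1$. The index of an open query is not yet retired and belongs to no group of the current round, so its mask is $0$. This gives (H1).

**Proof of (H3).** Of the stretches that begin in a round, at most $U$ are inactive and at most one has $t_{k+1}>r'$. Each of the others has more than $Z$ queries. Indeed, otherwise only coordinates in $S_{t_k-1}\cup S_{r-1}$ could move during it, and $\bar{\mathbf y}$ would change by at most $\sqrt{2m}<2\sqrt m$. By (5),
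$$m\bar k\le\frac{mQ}{Z}+\frac{3Q}{N}(U+1)m\le\frac{4Q}{J^2}.$$
Now (3) gives $\|\bar{\mathbf y}_Q\|_1\le9Q/J\le n/8$. Hence at most $n/4$ coordinates of $\mathbf y$ ever exceed $1/2$.

The supports of the layers are nested, and the largest has at most $3J^22^{J-1}m\le Um$ entries. So $\mathbf c_t$ has at most $(3Q/N+1)Um\le4Q/J^2\le n/4$ nonzero entries. At least $d-n/2\ge n/4$ coordinates remain.

### A.3 The Rule for Arbitrary Orders

The method may now return to a coordinate at any moment. We therefore assign each hidden query to a single time scale.

Call $j$ *exposed* at time $t$ if $j\in S_t$ or if $j$ receives an open query at $t$. For $0\le l<J$, *window* $(l,w)$ is the union of the stretches $k$ with $\lfloor k/2^l\rfloor=w$. Each window has a set $H_{l,w}$ of coordinates, initially empty, and $H_{l,-1}=\emptyset$. Write $w_l$ for the current window at level $l$. Level $l$ *holds* the coordinates in $H_{l,w_l-1}\cup H_{l,w_l}$.

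**The Rule.** On a query to $j\le d$:

1. If a level $l$ holds $j$, hide the query and put $j$ in $H_{l,w_l}$.
2. Otherwise, look for a level $l$ with $w_l\ge1$ that holds fewer than $2^lm$ coordinates, and such that $j$ has not so far been exposed in windows $(l,w_l-1)$ and $(l,w_l)$. If there is one, take the least such $l$, hide the query, and put $j$ in $H_{l,w_l}$.
3. Otherwise, open the query.

By induction, a coordinate is held by at most one level at a time, and level $l$ holds at most $2^lm$ coordinates. Each query adds at most one element to one set, so
$$\sum_{l,w}|H_{l,w}|\le Q.\tag{6}$$

**Proof of (H1) and (H2).** We claim that a coordinate $j\in H_{l,w}$ is never exposed in windows $w-1,w,w+1$ of level $l$. It is not exposed in them before it enters $H_{l,w}$. This is required if it enters by step 2, and follows by induction on $w$ if it enters by step 1. As $w\ge1$, it is outside the buffer just before it enters. From then until the end of window $w+1$, all its queries are hidden. This proves the claim.

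Define
$$c^l_{t,j}=\max_{w:\,j\in H_{l,w}}\Big(1-\operatorname{dist}\big(2^{-l}\tau(t),[w,w+1]\big)\Big)_+,\qquad\mathbf c_t=\max_l\mathbf c^l_t .$$
The term for $w$ vanishes outside windows $w-1,w,w+1$. By the claim, $c^l_{t,j}=0$ whenever $j$ is exposed at $t$. Lemma A.1 therefore applies with $M=3$ and gives (H2). The mask is $0$ at open queries and $1$ at hidden ones, and $\mathbf c_0=\mathbf 0$ because $H_{l,0}=\emptyset$. This gives (H1).

**Proof of (H3).** Inequality (1) also holds for $\bar{\mathbf y}$, and $\|\bar{\mathbf y}_Q\|^2\le n$. Hence $\bar k\le n/(4m)+1$. Since $16^J\le n/m$, it follows that $\bar k+2^J\le n/m$.

Call a coordinate *light* if it is exposed in at most $J/8$ stretches. Stretch $k$ exposes at most $q_k+m$ coordinates, and $\sum_k(q_k+m)\le2Q$. So at most $16Q/J\le n/8$ coordinates are not light. Let $\mathcal K$ be the set of stretches that expose a light coordinate. We bound $|\mathcal K|$ in two parts.

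First consider the stretches $k$ with fewer than $J/4$ ones among their lowest $J$ binary digits. By Chebyshev's inequality, they form at most a fraction $4/J$ of any $2^J$ consecutive integers. There are thus at most $(4/J)(\bar k+2^J)\le4n/(Jm)$ of them.

Now take any other $k\in\mathcal K$, and a light coordinate $j$ exposed in it. For at least $J/4$ levels, $w=\lfloor k/2^l\rfloor$ is odd. The preceding windows $(l,w-1)$ of these levels are pairwise disjoint, because $l$ is the highest binary digit in which their stretches differ from $k$. Since $j$ is light, it is unexposed in at least $J/8$ of these preceding windows.

Fix such a level. The first exposure of $j$ in $(l,w)$ must be an open query. Step 2 rejected level $l$ at that query, and the only possible reason is that
$$|H_{l,w-1}\cup H_{l,w}|\ge2^lm .$$
Call an odd window *full* if it satisfies this inequality at the end of the episode. We have shown that $k$ lies in at least $J/8$ full windows. A window of level $l$ contains at most $2^l$ stretches, and the pairs $\{w-1,w\}$ with $w$ odd are disjoint. By (6), the full windows contain at most $Q/m$ stretches, counted with multiplicity. So there are at most $8Q/(Jm)$ such $k$.

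Altogether $m|\mathcal K|\le12Q/J$. Light coordinates move only in stretches of $\mathcal K$, so (3) gives
$$\sum_{j\text{ light}}\bar y_{Q,j}\le15Q/\sqrt J\le n/8 .$$
At most $n/4$ light coordinates therefore exceed $1/2$. Finally, $\mathbf c_t$ has at most $3\cdot2^Jm\le n/8$ nonzero entries. Again at least $d-n/2\ge n/4$ coordinates remain. This completes the proof of Lemma 4.1. ∎

## Appendix B: Proof of the Lower Bound

### B.1 Fitting a Function to the Answers

For a family of points, values and gradients $(\mathbf x_t,f_t,\mathbf g_t)$, put
$$\rho(s,t)=f_t-f_s-\langle\mathbf g_s,\mathbf x_t-\mathbf x_s\rangle .$$
The family is *$A$-compatible* if, for all $s$ and $t$,
$$\|\mathbf g_t-\mathbf g_s\|\le A\|\mathbf x_t-\mathbf x_s\|,\qquad|\rho(s,t)|\le A\|\mathbf x_t-\mathbf x_s\|^2 .$$

We use Theorem 3.4 of Azagra et al. (2018). Suppose that a family, finite or infinite, satisfies for all $s,t$
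$$f_t\le f_s+\tfrac12\langle\mathbf g_s+\mathbf g_t,\mathbf x_t-\mathbf x_s\rangle+\tfrac M4\|\mathbf x_t-\mathbf x_s\|^2-\tfrac1{4M}\|\mathbf g_t-\mathbf g_s\|^2 .$$
Let $p(\mathbf x)=\inf_t\{f_t+\langle\mathbf g_t,\mathbf x-\mathbf x_t\rangle+\frac M2\|\mathbf x-\mathbf x_t\|^2\}$, and let $\operatorname{conv}$ denote the convex envelope. The theorem states that
$$F=\operatorname{conv}\big(p+\tfrac M2\|\cdot\|^2\big)-\tfrac M2\|\cdot\|^2$$
is $M$-smooth and has the prescribed values and gradients.

An $A$-compatible family meets the hypothesis with $M=8A$, because
$$f_t-f_s-\tfrac12\langle\mathbf g_s+\mathbf g_t,\mathbf x_t-\mathbf x_s\rangle=\tfrac12\big(\rho(s,t)-\rho(t,s)\big).$$
The formula also shows that $F\ge\inf p=\inf_t\{f_t-\|\mathbf g_t\|^2/(16A)\}$.

The next auxiliary lemma uses the spare coordinate to secure the PŁ inequality away from the trajectory.

**Lemma B.1.** *Let $A\ge1$ and $0<\sigma\le1$. Consider a finite $A$-compatible family in $\mathbb R^d$ with $0<\sigma f_t\le\|\mathbf g_t\|^2\le f_t$. There is a $C_1$-smooth function $f$ on $\mathbb R^{d+1}$, with minimum $0$, such that*
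$$f(\mathbf x_t,0)=f_t,\qquad\nabla f(\mathbf x_t,0)=(\mathbf g_t,0),\qquad\|\nabla f\|^2\ge c_1\sigma f\ \text{ everywhere}.$$
*The positive constants $C_1,c_1$ depend only on $A$.*

*Proof.* Let $F$ be the $8A$-smooth extension above. It is positive, so $\|\nabla F\|^2\le16AF$, and $\sqrt F$ is $2\sqrt A$-Lipschitz. For $0<\eta\le1$ define
$$h(u,w)=w+\frac u{\sqrt{u+w^2}},\qquad\Psi=h^2,\qquad\tilde f(\mathbf x,z)=\Psi(F(\mathbf x),\eta z).$$

*Smoothness of $\tilde f$.* The function $\Psi$ is infinitely differentiable where $u+w^2>0$, and $\Psi(s^2u,sw)=s^2\Psi(u,w)$ for $s>0$. By compactness of $\{u\ge0,\ u+w^2=1\}$, the quantities
$$|\Psi_u|,\qquad|\Psi_{ww}|,\qquad\sqrt{u+w^2}\,|\Psi_{uw}|,\qquad(u+w^2)|\Psi_{uu}|$$
are bounded by an absolute constant for $u>0$. The gradient of $\tilde f$ is locally Lipschitz. Almost everywhere, its derivative has blocks
$$\Psi_u\nabla^2F+\Psi_{uu}\nabla F\nabla F^\top,\qquad\eta\Psi_{uw}\nabla F,\qquad\eta^2\Psi_{ww}.$$
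Since $\|\nabla F\|^2\le16AF$, these are bounded. So $\tilde f$ is $L_0$-smooth with $L_0$ depending only on $A$.

*The PŁ inequality for $\tilde f$.* We have $h_w=1-uw(u+w^2)^{-3/2}\ge1/2$. Hence $(\partial_z\tilde f)^2\ge\eta^2\tilde f$, and $\tilde f(\mathbf x,\cdot)$ has a zero for every $\mathbf x$. At $(\mathbf x_t,0)$, the value of $\tilde f$ is $f_t$ and its gradient is $(\mathbf g_t,2\eta\sqrt{f_t})$.

*Removing the last component.* Put $C_1=L_0+8$, $\xi=\min\{1/(4\sqrt A),1/(4C_1)\}$ and $\eta=\xi\sqrt\sigma$. Let $\mathcal B_t$ be the open ball about $(\mathbf x_t,0)$ of radius $r_t=\|\mathbf g_t\|/(2C_1)$. Prescribe value $0$ and gradient $(\mathbf 0,2\eta\sqrt{f_t})$ at each center. Prescribe value $0$ and gradient $\mathbf 0$ at every point outside all the balls.

This second family is $1$-compatible. Between two centers, $\rho=0$ and the gradients differ by at most $4\eta\sqrt A\,\|\mathbf x_t-\mathbf x_s\|$. Between a center and an outside point, both conditions follow from $2\eta\sqrt{f_t}\le2\xi\|\mathbf g_t\|\le r_t$. Let $P$ be its $8$-smooth extension, and set $f=\tilde f-P$.

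The function $f$ is $C_1$-smooth and has the required data. Outside the balls it has the same value and gradient as $\tilde f$. Inside $\mathcal B_t$, smoothness gives
$$\|\nabla f\|\ge\|\mathbf g_t\|/2,\qquad|f-f_t|\le\|\mathbf g_t\|^2/C_1\le f_t/8 .$$
So $f>0$ and $\|\nabla f\|^2\ge\sigma f/5$ there. The zero set of $\tilde f$ is unbounded, so $f$ attains the minimum $0$. Take $c_1=\min\{\xi^2,1/5\}$. ∎

### B.2 Proof of Theorem 5.1

Fix $0<\nu\le1/10$. The adversary runs stages $k=0,1,\dots$, each made of an episode followed by a transition. It assigns to each iterate a value $f_t$ and a gradient $\mathbf g_t=-\mathbf p_t$, with $\mathbf p_t\ge\mathbf 0$. Let $F_k$ be the value at the start of stage $k$. Put
$$F_0=1,\qquad na_0^2=\nu,\qquad na_{k+1}^2=\nu F_k .$$

**Episode.** Apply Lemma 4.1 with $a=a_k$, and set
$$f_t=F_k-\frac{a^2}2\big(d-\|\mathbf 1-\bar{\mathbf y}_t\|^2\big),\qquad\mathbf p_t=a(\mathbf 1-\mathbf c_t)\odot(\mathbf 1-\bar{\mathbf y}_t).$$
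The values do not involve the masks, so they can be reported online. By (H1), the reported derivatives agree with $\mathbf g_t$, and the episode starts with $\mathbf p=a_k\mathbf 1$.

**Transition.** Let $e$ be the time at which the episode ends. The vector $\mathbf p_e$ is known by then. For $t\ge e$, answer according to
$$\theta_t=\min\Big\{1,\frac{\|\mathbf x_t-\mathbf x_e\|}{a\sqrt n}\Big\},\qquad\mathbf p_t=(1-\theta_t)\mathbf p_e+\theta_ta_{k+1}\mathbf 1,$$
$$f_{t+1}=f_t-\min\big\{\langle\mathbf p_t,\mathbf x_{t+1}-\mathbf x_t\rangle,\ a^2n\big\}.$$
The next stage starts at the first time with $\theta_t=1$, if there is one. We stop at time $T$, or at the end of the episode in progress at that time.

**Step 1: Values and gradient norms.** We show by induction that $\nu F_k\le na_k^2\le2\nu F_k$. This holds for $k=0$. If it holds for $k$, then $a_k^2/2\le a_{k+1}^2\le a_k^2$, and all entries of $\mathbf p_t$ in stage $k$ lie in $[0,a_k]$.

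Values never increase. The episode lowers the value by at most $a_k^2n/2$. The transition lowers it by at most $a_k^2n$ before its last step, and by at most $a_k^2n$ in that step. So throughout stage $k$, including its endpoint,
$$f_t\ge F_k-\tfrac52a_k^2n\ge(1-5\nu)F_k\ge F_k/2.\tag{7}$$
In particular $F_k/2\le F_{k+1}\le F_k$, which completes the induction.

By (H3), $\|\mathbf p_t\|^2\ge a_k^2n/16$ in the episode. In the transition, $\mathbf p_t$ is a convex combination of two nonnegative vectors that obey this bound, so $\|\mathbf p_t\|^2\ge a_k^2n/32$. Together with $\|\mathbf p_t\|^2\le a_k^2n$, this gives
$$\frac\nu{32}f_t\le\|\mathbf g_t\|^2\le4\nu f_t\le f_t.\tag{8}$$

**Step 2: Compatibility.** We show that the family is $A$-compatible for an absolute constant $A$. Since $\rho(t,s)=-\rho(s,t)+\langle\mathbf g_t-\mathbf g_s,\mathbf x_t-\mathbf x_s\rangle$, it suffices to treat $s<t$. Write $X=\|\mathbf x_t-\mathbf x_s\|$.

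*Within an episode.* Let $\mathbf x^\circ$ be its starting point. Up to a constant, $f_t$ is the value at $\mathbf x_t$ of the $1$-smooth function $\phi(\mathbf x)=\frac12\|(a\mathbf 1+\mathbf x^\circ-\mathbf x)_+\|^2$. Moreover,
$$\mathbf g_t=\nabla\phi(\mathbf x_t)+\mathbf b_t,\qquad\mathbf b_t=a\,\mathbf c_t\odot(\mathbf 1-\bar{\mathbf y}_t).$$
By (H2), $\|\mathbf b_t-\mathbf b_s\|\le(C_0+1)X$ and $0\le\langle\mathbf b_s,\mathbf x_t-\mathbf x_s\rangle\le C_0X^2$. Both conditions hold with constant $C_0+2$.

*Within a transition.* For $s\le u\le t$ we have $\|\mathbf p_u-\mathbf p_s\|_\infty\le a(\theta_t-\theta_s)\le X/\sqrt n$. Hence $\|\mathbf g_t-\mathbf g_s\|\le X$. Since the trajectory is monotone,
$$\Big|\sum_{u=s}^{t-1}\langle\mathbf p_u-\mathbf p_s,\mathbf x_{u+1}-\mathbf x_u\rangle\Big|\le\frac X{\sqrt n}\|\mathbf x_t-\mathbf x_s\|_1\le X^2 .$$
This sum equals $-\rho(s,t)$ unless the cap $a^2n$ is active. The cap can be active only on a step of length $\ell>a\sqrt n$, which must be the last. There it changes the value by at most $a\sqrt n\,\ell\le X^2$. Thus $|\rho(s,t)|\le2X^2$.

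*Nearby pieces.* If $[s,t]$ contains no complete transition, it is covered by at most three consecutive episodes and transitions. The bounds above combine by (1), the triangle inequality, and the identity
$$\rho(s,t)=\rho(s,u)+\rho(u,t)+\langle\mathbf g_u-\mathbf g_s,\mathbf x_t-\mathbf x_u\rangle .$$

*Distant pieces.* Otherwise, let $s$ lie in stage $k$. Then $[s,t]$ contains the whole transition of stage $k$ or of stage $k+1$, so $X\ge a_k\sqrt{n/2}$. From time $s$ on, all entries of $\mathbf p_u$ lie in $[0,a_k]$, and each step lowers the value by at most $a_k\|\mathbf x_{u+1}-\mathbf x_u\|_1$. Hence $\|\mathbf g_t-\mathbf g_s\|\le a_k\sqrt n\le\sqrt2X$. Both $f_s-f_t$ and $\langle\mathbf p_s,\mathbf x_t-\mathbf x_s\rangle$ lie in $[0,a_k\sqrt n\,X]$, so $|\rho(s,t)|\le\sqrt2X^2$.

**Step 3: The function.** By (8) and Step 2, Lemma B.1 applies with $\sigma=\nu/32$ and absolute constants $C_1,c_1$. Choose $\nu=64C_1/(c_1\kappa)$. This is at most $1/10$ when $\kappa\ge\kappa_0:=640C_1/c_1$.

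Let the adversary multiply every answer by $L/C_1$ before reporting it. The construction is unaffected, because a buffer method fed rescaled answers is again a buffer method. The function $(L/C_1)f$ lies in $\mathcal F(L,\mu)$ and reproduces all the reported answers. Since the method is deterministic, it produces the same iterates on this function.

Each episode takes $Q$ queries, so time $t$ lies in a stage $k\le t/Q$. By (7),
$$f_t\ge(1-5\nu)^{t/Q+1}f_0\ge\tfrac12e^{-10\nu t/Q}f_0 .$$
Substituting $Q\ge c_0n\lambda$ and the value of $\nu$ completes the proof. ∎

## Appendix C: Proof of the Upper Bound

In this appendix $t$ counts CoCD steps, each of which makes $B$ queries. Let $K=n/B$ and $W=m/B$, so that $\alpha LW=1/(2\Lambda)$. Let $P_t$ be the projection onto the block refreshed at step $t$, and put $\mathbf v_t=P_t\nabla f(\mathbf x_t)$. For $t<0$ set $\mathbf v_t=\mathbf 0$ and $\mathbf x_t=\mathbf x_0$. The iteration is
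$$\hat{\mathbf g}_t=\sum_{j=0}^{W-1}\mathbf v_{t-j},\qquad\mathbf x_{t+1}=\mathbf x_t-\alpha\hat{\mathbf g}_t .$$
The summands have disjoint supports, so $E_t:=\|\hat{\mathbf g}_t\|^2=\sum_{j=0}^{W-1}\|\mathbf v_{t-j}\|^2$.

**Step 1: Descent.** Telescoping the gradient differences gives
$$\langle\nabla f(\mathbf x_t),\hat{\mathbf g}_t\rangle=E_t+\sum_{i=1}^{W-1}\Big\langle\nabla f(\mathbf x_{t-i+1})-\nabla f(\mathbf x_{t-i}),\ \sum_{j=i}^{W-1}\mathbf v_{t-j}\Big\rangle\ge E_t-\frac{\alpha L}2\sum_{i=1}^{W-1}(E_t+E_{t-i}).$$
Define
$$V_t=f(\mathbf x_t)-f^*+\frac{\alpha^2L}2\sum_{i=1}^{W-1}(W-i)E_{t-i}.$$
By smoothness and the previous inequality,
$$V_{t+1}-V_t\le-\alpha E_t+\frac{\alpha^2L}2(2W-1)E_t\le-\frac\alpha2E_t.\tag{9}$$

**Step 2: Displacement.** Let $0\le b-a\le K$. Then $\mathbf x_b-\mathbf x_a=-\alpha\sum_u\omega_u\mathbf v_u$, where $\omega_u\in[0,W]$ counts the steps in $[a,b)$ that use $\mathbf v_u$. Each block occurs at most twice in this sum. Therefore
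$$\|\mathbf x_b-\mathbf x_a\|^2\le2\alpha^2W\sum_u\omega_u\|\mathbf v_u\|^2=2\alpha^2W\sum_{t=a}^{b-1}E_t.\tag{10}$$

**Step 3: One sweep controls the gradient.** Fix $s\ge0$ and let $E=\sum_{t=s}^{s+2K-1}E_t$. For $u\in[s,s+K)$ and $0\le l<\Lambda$, let
$$u_l=s+2^lW\Big\lfloor\frac{u-s}{2^lW}\Big\rfloor .$$
Then $u_{\Lambda-1}=s$. Since the projections $P_u$ sum to the identity,
$$\sum_u\mathbf v_u-\nabla f(\mathbf x_s)=\sum_uP_u\big(\nabla f(\mathbf x_u)-\nabla f(\mathbf x_{u_0})\big)+\sum_{l=0}^{\Lambda-2}\sum_uP_u\big(\nabla f(\mathbf x_{u_l})-\nabla f(\mathbf x_{u_{l+1}})\big).$$
We show that each of these $\Lambda$ sums over $u$ has norm at most $\alpha L\sqrt{2WE}$.

For a fixed $l$, the indices $u$ that share a pair $(u_{l+1},u_l)$ contribute at most $L^2\|\mathbf x_{u_l}-\mathbf x_{u_{l+1}}\|^2$ to the squared norm. Distinct pairs give disjoint intervals $[u_{l+1},u_l)$, so (10) gives the bound.

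For the first sum, group the indices by $u_0$. A group $I$ has at most $W$ elements and contributes
$$\sum_{t\in I}\Big(\sum_{u\in I,\,u>t}P_u\Big)\big(\nabla f(\mathbf x_{t+1})-\nabla f(\mathbf x_t)\big).$$
This has norm at most $\alpha L\sum_{t\in I}\sqrt{E_t}\le\alpha L(W\sum_{t\in I}E_t)^{1/2}$. Different groups have disjoint supports, which gives the bound.

Each $\mathbf v_u$ is used in $W$ of the steps in $[s,s+2K)$, so $\|\sum_u\mathbf v_u\|^2\le E/W$. Hence
$$\|\nabla f(\mathbf x_s)\|^2\le\big(1+\sqrt2\,\Lambda\alpha LW\big)^2\frac EW\le\frac{3E}W .$$

**Step 4: Contraction.** By the PŁ inequality and (9),
$$f(\mathbf x_s)-f^*\le\frac{3E}{2\mu W}\le6\kappa\Lambda\,(V_s-V_{s+2K}).$$
For $s\ge K$, inequality (9) also bounds the remaining part of $V_s$ by $\alpha LW\,(V_{s-K}-V_s)$. Adding the two bounds gives
$$V_{s+2K}\le V_s\le6\kappa\Lambda\,(V_{s-K}-V_{s+2K}).$$
Thus $V$ shrinks by a factor of at least $1+1/(6\kappa\Lambda)$ every $3K$ steps, that is, every $3n$ queries. Since $V_0=f(\mathbf x_0)-f^*$ and $V_t\ge f(\mathbf x_t)-f^*$, Theorem 5.2 follows. ∎
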